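# Linear Convergence of Alternating Projections via Uniform Boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$, $B$ be closed convex subsets of a real Hilbert space such that the cone generated by $B-A$ is a closed subspace. We give a short proof of the theorem of Bauschke and Borwein that the alternating projections then converge linearly, at a rate that may depend on the starting point, and that $(A,B)$ is boundedly linearly regular. An inequality for three consecutive iterates, combined with the uniform boundedness principle, shows that the step lengths decay geometrically. Both conclusions follow by summing the steps. We also recover the version of the theorem that involves a bounded linear operator.

**Mathematics Subject Classifications (2020):** Primary 47H09, 65J05; secondary 41A25, 46C05, 90C25.

**Key words:** Alternating projections, Hilbert space, convex sets, linear convergence, bounded linear regularity, uniform boundedness principle.

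## 1. Introduction and Notation

Let $A$ and $B$ be nonempty closed convex sets in a real Hilbert space $X$, with projections $P_A$ and $P_B$. Each starting point $b_0\in X$ generates the *von Neumann sequences*

$$a_n:=P_Ab_{n-1},\qquad b_n:=P_Ba_n\qquad(n\ge1),$$

which go back to [14]. Call a pair $(C,D)$ of intersecting convex sets, closed or not, *boundedly linearly regular* if each bounded set $S$ admits $\kappa>0$ with

$$d(y,C\cap D)\le\kappa\max\{d(y,C),d(y,D)\}\qquad(y\in S).$$

Write $\operatorname{icore}C$ for the interior of $C$ relative to its closed affine hull. The main theorem of Bauschke and Borwein [4, Theorem 4.3 and Corollary 4.5] makes two assertions.

- If $0\in\operatorname{icore}(A-B)$, then $(A,B)$ is boundedly linearly regular and the von Neumann sequences converge linearly.
- Let $T:X\to Y$ be a bounded linear operator between Hilbert spaces, and let $M\subseteq X$, $N\subseteq Y$ be closed and convex with $0\in\operatorname{icore}(TM-N)$. Then $(TM,N)$ is boundedly linearly regular. So is $(M,T^{-1}(N))$, provided that $N\subseteq\operatorname{range}T$.

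This unified results of Gubin *et al.* [7] on sets with interior points and of Deutsch [5] on subspaces. The proof in [4] passes through the open mapping theorem for convex relations, an error bound of Robinson [12], and Fejér monotonicity. It establishes regularity first and then deduces convergence.

We prove convergence directly, and regularity comes out of the same estimate. The key point is that two consecutive steps of the algorithm cannot nearly cancel. The first step, divided by the length of the sum of the two, is bounded when tested against any fixed vector of $B-A$. By uniform boundedness, it is bounded in norm. The Pythagorean inequality then makes the second step shorter than the first by a fixed factor.

Arguments based on contracting step lengths are familiar from the nonconvex, finite-dimensional theory [6, 8, 11]. Our use of uniform boundedness is modelled on Attouch and Brezis [3]. What we contribute is the link between the two, Lemma 2.1(ii). Remarks 3.4 give a closer comparison.

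Sections 2 and 3 prove the first assertion. Section 4 deduces the second, without the assumption on the range of $T$. Section 5 recovers the rate for affine subspaces with closed sum. No result of [4] is used.

The closed unit ball of $X$ is $B_X$, and $\operatorname{cone}C:=\bigcup_{t>0}tC$. A sequence $(x_n)$ *converges linearly* to $x$ if $\|x_n-x\|\le\beta\theta^n$ for some $\beta\ge0$ and $0<\theta<1$. For a nonempty closed convex set $C$, a point $x\in X$ and $c\in C$, we have the standard inequality

$$\langle x-P_Cx,\;c-P_Cx\rangle\le0. \tag{1.1}$$

Expanding the square gives

$$\|c-P_Cx\|^2+\|x-P_Cx\|^2\le\|x-c\|^2. \tag{1.2}$$

We also need the uniform boundedness principle. To keep the argument self-contained, we include Sokal's proof [13], specialized to Hilbert space.

FACT 1.1. *Let $W$ be a subset of a real Hilbert space $Z$. If $\sup_{w\in W}\langle w,z\rangle<\infty$ for every $z\in Z$, then $W$ is bounded.*

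*Proof.* Otherwise, choose $w_n\in W$ with $\|w_n\|\ge4^n$. Put $z_0:=0$ and $z_n:=z_{n-1}\pm3^{-n}w_n/\|w_n\|$, with the sign chosen so that $|\langle w_n,z_n\rangle|\ge3^{-n}\|w_n\|$. The limit $z$ of $(z_n)$ satisfies $\|z-z_n\|\le\frac12 3^{-n}$. Hence $|\langle w_n,z\rangle|\ge\frac12(4/3)^n$, and the hypothesis fails at $z$ or at $-z$. □

## 2. On Three Consecutive Iterates

LEMMA 2.1. *Let $x\in A$, $b:=P_Bx$ and $a:=P_Ab$. Then*

(i) $\|x-a\|^2+\|a-b\|^2\le\|x-b\|^2$;

(ii) $\langle x-b,\,q-p\rangle\le\langle x-a,\,b-p\rangle$ *for all $p\in A$ and $q\in B$.*

*Proof.* Part (i) is (1.2) for the projection of $b$ onto $A$. In (ii), the left side minus the right side equals

$$\langle x-b,q-b\rangle+\langle b-a,p-a\rangle-\|a-b\|^2,$$

and the two inner products are nonpositive by (1.1). □

## 3. Linear Convergence and Uniform Boundedness

Our hypothesis, taken from [3], is that

$$Z:=\operatorname{cone}(B-A)\ \text{ is a closed subspace.} \tag{3.1}$$

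It holds when $0\in\operatorname{icore}(A-B)$. Indeed, the closed affine hull of $B-A$ is then a subspace in which $B-A$ is a neighbourhood of $0$.

Condition (3.1) forces $A\cap B\ne\emptyset$. After translating both sets, we may therefore assume that $0\in A\cap B$. Define

$$W(A,B):=\{w\in Z:\ \langle w,q-p\rangle\le1+\|p\|\ \text{ for all }p\in A,\ q\in B\}.$$

Every $z\in Z$ has the form $t(q-p)$ with $t>0$, $p\in A$, $q\in B$, and then $\langle w,z\rangle\le t(1+\|p\|)$ for all $w\in W(A,B)$. By Fact 1.1, *the set $W(A,B)$ is bounded.*

THEOREM 3.1. *Assume (3.1) and $0\in A\cap B$. Let $K>1$ be any bound for the norm on $W(A,B)$, let $R\ge1$, and put $\theta:=\sqrt{1-(KR)^{-2}}$.*

(i) *If $\|b_0\|\le R$, then there is $c\in A\cap B$ such that*

$$\|b_n-c\|\le\|a_n-c\|\le2K^2R^2\,\theta^{\,n-1}d(a_1,B)\qquad(n\ge1).$$

(ii) *If $y\in X$ and $\|y\|\le R$, then*

$$d(y,A\cap B)\le(1+4K^2R^2)\max\{d(y,A),d(y,B)\}.$$

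*Proof.* (i) Since $0\in A\cap B$, (1.2) shows that all iterates have norm at most $R$. Fix $n\ge1$ and write $x,b,a$ for $a_n,b_n,a_{n+1}$. Then $x-b\in Z$, and Lemma 2.1(ii) gives

$$\langle x-b,q-p\rangle\le R\,\|x-a\|\,(1+\|p\|)\qquad(p\in A,\ q\in B).$$

Thus $(x-b)/\delta\in W(A,B)$ for every $\delta>R\|x-a\|$, and so

$$\|x-b\|\le KR\,\|x-a\|. \tag{3.2}$$

By Lemma 2.1(i) and (3.2), we have $\|a-b\|\le\theta\|x-b\|$ and $\|x-a\|\le\|x-b\|$. Since $\|x-b\|=d(a_n,B)$, it follows that

$$d(a_{n+1},B)\le\theta\,d(a_n,B),\qquad\|a_n-a_{n+1}\|\le d(a_n,B)\le\theta^{\,n-1}d(a_1,B).$$

Hence $(a_n)$ converges to some $c\in A$ with $d(c,B)=0$. Summing the geometric series, and using $1/(1-\theta)=(1+\theta)K^2R^2\le2K^2R^2$, gives the bound for $\|a_n-c\|$. Finally, $\|b_n-c\|\le\|a_n-c\|$ by (1.2).

(ii) Apply (i) with $b_0:=y$ and $n=1$. Since $d(a_1,B)\le d(y,A)+d(y,B)$,

$$d(y,A\cap B)\le\|y-a_1\|+\|a_1-c\|\le d(y,A)+2K^2R^2\bigl(d(y,A)+d(y,B)\bigr).\qquad\square$$

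As $R$ is arbitrary, we obtain the first assertion of the introduction.

COROLLARY 3.2. *If $\operatorname{cone}(B-A)$ is a closed subspace, in particular if $0\in\operatorname{icore}(A-B)$, then $(A,B)$ is boundedly linearly regular. Moreover, for every starting point, the von Neumann sequences converge linearly to a point of $A\cap B$.*

REMARK 3.3. The regularity constant obtained in [4] grows linearly with $R$. The present proof gives the same growth if the geometric series is replaced by a telescoping sum, a device known from Łojasiewicz-type arguments such as [2]. Put $s_n:=d(a_n,B)$. By Lemma 2.1(i) and (3.2),

$$\|a_n-a_{n+1}\|^2\le s_n^2-s_{n+1}^2\le2s_n(s_n-s_{n+1})\le2KR\,\|a_n-a_{n+1}\|\,(s_n-s_{n+1}).$$

Thus $\|a_n-a_{n+1}\|\le2KR(s_n-s_{n+1})$, and summing gives $\|a_1-c\|\le2KR\,s_1$. Consequently, Theorem 3.1(ii) also holds with the constant $1+4KR$.

REMARKS 3.4.

- The shortest earlier route known to us is that of [4], with the shortcuts available in Hilbert space. It has five stages:
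  1. Weak compactness shows that $(B\cap B_X)-(A\cap B_X)$ is closed.
  2. Baire's theorem shows that this set contains a ball of $Z$ around $0$.
  3. Robinson's convex combination produces a point of $A\cap B$ near any given iterate.
  4. Inequality (1.2) shows that $d(a_n,A\cap B)$ decays geometrically.
  5. Fejér monotonicity turns this decay into convergence.

  Above, Lemma 2.1(ii) and Fact 1.1 replace the first three stages. The last stage disappears, because we estimate the steps themselves. The proof never has to construct a point of $A\cap B$ near an iterate, since the limit serves that purpose.
- Inequality (3.2) bounds the normal vector $x-b$ by a multiple of the norm of the sum of the two normals $x-b$ and $b-a$. Bounds of this kind underlie the step-contraction proof of Lewis *et al.* [8, Theorem 5.1], where they come from transversality and compactness in Euclidean space. They also underlie the separable intersection property of Noll and Rondepierre [11], whose three-point estimate is a nonconvex form of Lemma 2.1(i). For related dual characterizations of linear regularity, see [10].
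- The passage from Theorem 3.1(i) to (ii) is the argument of Drusvyatskiy *et al.* [6, Theorem 6.2]. Luke *et al.* [9] study systematically how linear convergence forces regularity.
- Attouch and Brezis [3] used uniform boundedness under a condition like (3.1) to bound dual vectors in Fenchel duality. We have not found it applied to the steps of the algorithm, as it is here.

## 4. Linear Images and Preimages

The set $TM$ need not be closed. This causes little trouble, because enlarging $A$ while keeping $Z$ fixed can only shrink $W(A,B)$.

THEOREM 4.1. *Let $T:X\to Y$ be a bounded linear operator between real Hilbert spaces, and let $M\subseteq X$ and $N\subseteq Y$ be closed and convex. Assume that $Z:=\operatorname{cone}(N-TM)$ is a closed subspace, as is the case if $0\in\operatorname{icore}(TM-N)$. Then*

(i) *$(TM,N)$ is boundedly linearly regular;*

(ii) *$(M,T^{-1}(N))$ is boundedly linearly regular, and its von Neumann sequences converge linearly.*

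*Proof.* Choose $\bar m\in M$ with $T\bar m\in N$. Replacing $M$ by $M-\bar m$ and $N$ by $N-T\bar m$, we may assume that $0\in M$ and $0\in N$.

(i) For $\rho\ge1$, the set $A_\rho:=T(M\cap\rho B_X)$ is convex and weakly compact, hence closed. If $m\in M$ and $q\in N$, then $\lambda q-T(\lambda m)\in N-A_1$ for small $\lambda>0$. Hence $\operatorname{cone}(N-A_\rho)=Z$ for all $\rho\ge1$, and therefore $W(A_\rho,N)\subseteq W(A_1,N)$.

A single $K$ thus serves all the pairs $(A_\rho,N)$ in Theorem 3.1(ii). For $R\ge1$ and $y\in Y$ with $\|y\|\le R$, we get

$$d(y,TM\cap N)\le d(y,A_\rho\cap N)\le(1+4K^2R^2)\max\{d(y,A_\rho),d(y,N)\}.$$

Now let $\rho\to\infty$, so that $d(y,A_\rho)\to d(y,TM)$.

(ii) For $x\in X$, $t>0$ and $m\in M$, we have $x\in t(T^{-1}(N)-m)$ if and only if $Tx\in t(N-Tm)$. Hence $\operatorname{cone}(T^{-1}(N)-M)=T^{-1}(Z)$. This is a closed subspace, so Corollary 3.2 applies. □

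## 5. Affine Subspaces

We close by recovering [4, Corollary 4.6 and Theorem 4.11]. For closed subspaces $U$ and $V$, put $U_0:=U\cap(U\cap V)^\perp$ and $V_0:=V\cap(U\cap V)^\perp$. The cosine of the angle between $U$ and $V$ is

$$\sigma:=\sup\{\langle u,u'\rangle:\ u\in U_0\cap B_X,\ u'\in V_0\cap B_X\}.$$

The computation of the rate below is classical [1, 5]. Theorem 3.1 supplies the inequality $\sigma<1$.

COROLLARY 5.1. *Let $A=\bar a+U$ and $B=\bar b+V$, possibly disjoint, where $U$, $V$ and $U+V$ are closed subspaces. Then $\sigma<1$. For every starting point there are $e\in A$ and $f\in B$ such that, with the convention $0^0=1$,*

$$\|a_n-e\|\le\sigma^{2n-2}\|a_1-e\|,\qquad\|b_n-f\|\le\sigma^{2n-1}\|a_1-e\|\qquad(n\ge1).$$

*Proof.* Let $v$ be the projection of $\bar b-\bar a$ onto $(U+V)^\perp$. Since $U+V$ is closed, it contains $\bar b-\bar a-v$, so $A$ meets $B-v$. Since $v$ is orthogonal to $U$ and $V$,

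$$P_Bx=v+P_{B-v}x,\qquad P_A(x+v)=P_Ax\qquad(x\in X).$$

Replacing $B$ by $B-v$ therefore leaves $a_n$ unchanged and shifts $b_n$ by $-v$, for $n\ge1$. After this replacement and a translation, we may assume that $A=U$ and $B=V$.

Theorem 3.1(ii) with $R=1$ yields $\kappa>1$ such that $1=d(u,U\cap V)\le\kappa\,d(u,V)$ for every unit vector $u\in U_0$. Hence $\|P_Vu\|^2\le1-\kappa^{-2}$ for all such $u$, and so $\sigma<1$.

The projection $P_V$ fixes $U\cap V$ and maps $U_0$ into $V_0$. For $u\in U_0$,

$$\|P_Vu\|^2=\langle u,P_Vu\rangle\le\sigma\|u\|\,\|P_Vu\|,$$

so $\|P_Vu\|\le\sigma\|u\|$. The same holds with $U$ and $V$ interchanged. Take $e=f:=P_{U\cap V}a_1$. Then $a_1-e\in U_0$, and the estimates follow by induction. □
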